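# Determinate Horn Clauses without a Depth Bound: A Dichotomy for Fixed Functional Backgrounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kietz showed that the consistency problem for determinate Horn clauses is PSPACE-hard once their depth is unrestricted. We determine which identities of the background knowledge make a depth bound unnecessary. The background is a fixed finite algebra, and clauses may apply its operations and test equality. Suppose the algebra satisfies the Hobby–McKenzie condition, as it does if its operations include those of a group, a quasigroup or a lattice. Then the least general clause covering n examples, among clauses of all depths, has an equivalent of depth O(log n) that can be computed in polynomial time, and consistency is in NC³. Conversely, any set of identities that does not force this condition on its finite models is satisfied by a background with an EXPTIME-complete consistency problem, and by one that requires exponential depth.

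**Keywords:** Inductive Logic Programming, determinate clauses, least general generalisation, tame congruence theory.

## 1 Introduction

Muggleton and Feng [16] made least general generalisation efficient by restricting it to determinate clauses of constant depth. Kietz [11] asked whether this restriction can be relaxed, and showed that unbounded depth encodes the intersection problem for finite automata. His reduction uses arbitrary transition functions. Background functions often obey identities, and we ask which identities can replace the depth bound.

**Definition 1 (Learning problem).** A *background* is a finite algebra A with finitely many operations, each presented by its ground facts f(a₁,…,a_s,b). An *example* is a ground atom h(u), identified with u ∈ A^k. A *determinate clause* has the form

h(X₁,…,X_k) ← L₁,…,L_m.

Each literal is either an equality between earlier variables, or f(Y₁,…,Y_s,Z), where the Y's occur earlier and Z may be old or new. Head variables have depth 0, and a new Z has depth one more than its deepest input. The depth of a clause is that of its deepest variable.

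A clause *covers* u if its body is satisfiable in A with X = u. The *consistency problem* for A asks whether some clause covers all given positive examples and no given negative one. A *least general generalisation* (lgg) of the positive examples is a clause that covers exactly those examples covered by every clause that covers the positives. The algebra A is fixed, while k and the examples are the input.

A background *obeys* a set Σ of identities if it has the operation symbols of Σ, possibly among others, and satisfies Σ. Hobby–McKenzie algebras are defined in Section 2.

**Theorem 2 (Dichotomy).** Let Σ be a set of identities in a finite signature.

1. Suppose every finite model of Σ is a Hobby–McKenzie algebra. Then for every background obeying Σ, an lgg of depth O(log n) for n ≥ 2 positive examples can be computed in polynomial time, and the consistency problem is in NC³.
2. Otherwise some background obeying Σ has an EXPTIME-complete consistency problem. Moreover, some background obeying Σ has, for every n ≥ 1, a sample of at most n+2 examples for which consistent clauses exist but all have depth at least 2ⁿ−1.

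The passage from PAC-learning to consistency in [11] tacitly assumes that consistent clauses can be chosen of polynomial size, as ten Cate et al. [5] observe. Theorem 2 says exactly which identities guarantee this in our setting. It makes no claim of PAC-learnability.

Sections 3 and 4 prove the first part, and Section 5 the second.

## 2 Restrictions of the Clauses and of the Background

The classical restrictions concern the clause. Constant depth gives positive results [7, 16], while logarithmic depth already gives cryptographic hardness of prediction [6]. Bounding the size of the background is not enough either, since automata intersection remains PSPACE-complete with three states [3].

Definition 1 is narrower than the setting of [11]. There the background is part of the input and may contain arbitrary relations, and a literal need only be determinate on the given examples.

Substituting terms for the new variables turns a clause of depth i into a conjunction of equations between terms of depth at most i+1. Conversely, equations become a clause when every subterm is given a variable. We therefore work with equations.

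**Definition 3 (Laws).** Let a¹,…,aⁿ be the positive examples. For a term t put [t] = (t(a¹),…,t(aⁿ)), and let R ≤ Aⁿ be the algebra of all these tuples. A *law* is an equation s = t with [s] = [t].

An lgg covers precisely the examples that satisfy all laws. The difficulty is that R may be exponentially large.

A law violated by u is called a *fork* in work on the subpower membership problem, which asks whether a given tuple belongs to R. Finding forks is identified in [4] as the obstacle to that problem, even for groups with extra operations. Polynomial algorithms have been published for:

- groups, by the method of Sims [20];
- supernilpotent Mal'tsev algebras [15];
- algebras with a cube term in residually small varieties [4];
- several classes of 2-nilpotent algebras [8, 13, 21].

In congruence distributive varieties, Jónsson's lemma [10] decides whether a fork exists. Barto and Mottet [2] study homomorphisms into a fixed algebra when the domain is given explicitly, whereas our R is given by generators.

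Our algorithm cannot rest on a membership test for R. Theorem 2(1) covers backgrounds for which that test is EXPTIME-complete [19].

We recall some tame congruence theory [9]. A *polynomial* of an algebra is a term operation with constants. Each covering pair α ≺ β of congruences of a finite algebra Q has a type from **1** to **5**. The type is unchanged on factoring out a congruence below α. Types **1** and **2** are the *abelian* ones. For these, whenever f is a polynomial, x̄ β ȳ and z β z′,

f(x̄,z) α f(ȳ,z) implies f(x̄,z′) α f(ȳ,z′).

**Definition 4 (Hobby–McKenzie algebra).** A finite algebra is *Hobby–McKenzie* if no finite algebra in the variety it generates has a cover of type **1** or **5**.

Equivalently, it has idempotent terms satisfying a finite system of identities that cannot be satisfied by terms of a nontrivial semilattice [9, Theorem 9.8]. The property therefore survives the addition of arbitrary operations. It holds throughout congruence modular varieties.

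A cover α ≺ β has *minimal sets* U ⊆ Q. A *trace* of U is a class of β restricted to U that meets more than one α-class. The *body* B is the union of the traces. We use the following facts.

- **(F1)** U = ε(Q) for an idempotent unary polynomial ε. A unary polynomial that preserves U either permutes U or maps β|_U into α. Given a trace N and (x,y) ∈ β∖α, some unary polynomial with range in U sends x and y to α-inequivalent elements of N. [9, 2.8 and 5.2]
- **(F2)** In types **3** and **4** a trace has exactly two elements. [9, 4.17]
- **(F3)** Let α = 0, and consider the operation induced on a trace N by a polynomial preserving N. In type **1** it is constant or a permutation applied to one argument. In type **2**, N is a vector space and the operation is affine with scalar coefficients. In type **5**, N = {0,1} and the operation is constant or a meet of arguments. [9, Chapter 4]
- **(F4)** In type **2** there is a ternary polynomial w preserving U with w(x,x,x) = w(b,b,x) = w(x,b,b) = x for x ∈ U and b ∈ B. For b,b′ ∈ B, the map w(·,b,b′) permutes U. [9, 4.20]
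- **(F5)** Write θ ∼ θ′ if all covers between θ∧θ′ and θ∨θ′ are abelian. Then ∼ is a congruence of the congruence lattice of Q. [9, 7.7]
- **(F6)** If the variety of A omits type **1**, then for each prime r > |A| there is an idempotent r-ary term C of A that is invariant under rotation of its arguments. [9, 9.6] and [1]

**Definition 5 (Degree).** A function from a product of finite sets to 𝔽_p has *degree at most D* if it is a sum of functions that each depend on at most D coordinates.

Throughout, q = |A| ≥ 2, and nullary operations are treated as constant unary ones. *Bounded* means bounded by a constant depending only on A. *Shallow* means of depth O(log n), so shallow terms have polynomial length. We write **1**(·) for the truth value of a statement.

## 3 Equations for a Cyclic Operation

This section treats algebras with one operation. Fix primes p ≤ q < r.

**Definition 6 (Slopes and local algebras).** A *cyclic algebra* has at most q elements and one idempotent r-ary operation C that is invariant under rotation. An *expression* is a C-term with variables and constants. Reading C as (x₁+…+x_r)/r and each constant as 0 turns it into a linear form over 𝔽_p, whose coefficients are its *slopes*. A cyclic algebra is *p-local* if every unary expression of nonzero slope permutes it.

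**Theorem 7.** Given cyclic algebras E₁,…,E_n and a nonempty list T of tuples in their product, one can compute in polynomial time equations between shallow C-terms in the entries of T such that:

1. The equations hold in the product.
2. Suppose ν assigns to the entries of T values in a p-local algebra E₀, and satisfies the equations. Then for each b ∈ E₀ there is a function F_b of bounded degree on the product with F_b(x) = **1**(ν(x) = b) for all entries x of T.

We will move T into a part of the product on which the operations are triangular, apply Gaussian elimination there, and then reduce the depth.

An *element* will mean a C-term x in the entries of T. It has a value x_i in each coordinate i = 0,…,n, where coordinate 0 is given by ν. The algorithm never uses coordinate 0. The constants in the expressions it builds are elements. For a set K of elements, K_i is the set of their values in coordinate i.

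**Lemma 8.** Let L be a list of elements that generates E_i for each i ≥ 1, and let I ⊆ {1,…,n} be nonempty. In polynomial time one can find

- a set I′ ⊆ I of size Ω(|I|),
- a bounded set K of elements of depth O(log n) over L, and
- a composition g of boundedly many translations x ↦ C(x,b₂,…,b_r) with b₂,…,b_r ∈ K,

such that g(E_i) ⊆ K_i for all i ∈ I′.

*Proof.* Regard all universes as subsets of {1,…,q}. We maintain I′ and K so that the structure (E_i, C, (b_i)_{b∈K}) is the same for all i ∈ I′, and P = K_i is a subalgebra. Start with one element. Whenever an element is added, restore the condition by keeping the most frequent structure and adding terms of depth at most q. A constant fraction of I′ survives.

Let Z be the set of values from which P cannot be reached by translations with constants in P. Both P and Z are closed under these translations. Treating the values one at a time gives a composition g of at most q² such translations with g(E_i) ⊆ P ∪ Z. If Z is empty, we are done.

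Otherwise we find an element of depth O(log n) with values in Z on at least a sixth of I′. We add it to K and keep only those coordinates. This enlarges P, so it happens fewer than q times.

Call x *pure* if x_i ∈ P ∪ Z for all i ∈ I′, and put S(x) = {i ∈ I′ : x_i ∈ Z}. Each i ∈ I′ lies in S(g(x)) for some x of bounded depth, and g(x) is pure. Fix b ∈ K. For pure x and y, the element

x ⊕ y = g(C(x,y,b,…,b))

is pure. Since C is invariant under rotation, S(x ⊕ y) contains the symmetric difference of S(x) and S(y).

Let s₀ = 1 and s_{j+1} = ⌈3s_j/2⌉. We claim that for each W ⊆ I′ with |W| ≥ 3s_j we can find a pure x of depth O(j+1) with |S(x) ∩ W| ≥ s_j. The case j = 0 has been shown.

Let |W| ≥ 3s_{j+1}. Obtain x for W by induction, and put X = S(x) ∩ W. If |X| ≥ s_{j+1}, use x. Otherwise |W∖X| ≥ 3s_j, and we obtain y for W∖X. If |S(y) ∩ X| ≥ s_j/2, use y. If not, use x ⊕ y. In both cases at least 3s_j/2 coordinates of W are reached, which proves the claim.

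Take W = I′ and the largest permitted j. Then s_j > |I′|/6 and j = O(log n), so the 2^j recursive calls take polynomial time. If |I′| ≤ 2, a single coordinate suffices. □

**Lemma 9.** One can compute shallow unary expressions G and e, and subalgebras E′_i ≤ E_i for i ≥ 1, with the following properties. Put E′₀ = E₀.

1. G has nonzero slope, and e has slope 1.
2. E′_i contains the values of G(T) and of the constants of e, and e is idempotent on E′_i.
3. For every i ≥ 0 and every unary expression g over E′_i of nonzero slope, e∘g permutes M_i = e(E′_i).

*Proof.* We work in q phases. We keep a list L of shallow elements, initially T, and a family 𝒦 of bounded subsets of L, initially empty. For i ≥ 1 let E_i(L) be the subalgebra generated by L_i. Call i *covered* if K_i generates E_i(L) for some K ∈ 𝒦. Write X* for the closure of X under q rounds of C. Its values in any coordinate form the subalgebra generated by X.

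In a phase, apply Lemma 8 repeatedly, always to the same L and to the coordinates not yet served. This gives (g₁,K₁),…,(g_s,K_s) with s = O(log n). Put

g = g_s∘…∘g₁ and K′_t = g_s∘…∘g_{t+1}(K_t).

These are shallow, because each g_t has bounded depth above its shallow constants. Every i ≥ 1 has a t with g(E_i(L)) ⊆ (K′_t)_i. Add the sets K′_t to 𝒦 and their members to L. Then replace L by g(L*) and each K ∈ 𝒦 by g(K*).

The new i-th algebra is generated by the image of the old one under g. Hence a coordinate covered before the replacement is covered after it. If the i-th algebra does not shrink, then (K′_t)_i generated it, so i is covered. An algebra can shrink at most q−1 times, so after q phases all coordinates are covered.

Let G be the composition of the q maps g, and let E′_i be the final algebras. The family 𝒦 has O(log n) members.

For each K ∈ 𝒦 there are boundedly many structures (E′_i, C, (b_i)_{b∈K}) in which K_i generates E′_i. For each of them choose a unary expression of nonzero slope whose image in E′_i is as small as possible. It can be chosen of bounded size with constants in K. Compose these O(log n) expressions, and let e be the (q!)-th power of the result. Then e is shallow and idempotent, and its slope is 1 because p−1 divides q!.

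For i ≥ 1 the image of e has the minimum size among expressions of nonzero slope. The image of e∘g∘e cannot be smaller, which gives (3). In coordinate 0, e is an idempotent permutation, hence the identity, and (3) is p-locality. □

Call an operation on M_i *admissible* if it has the form e∘W for an expression W over E′_i. Admissible operations are closed under composition, and their slopes compose as linear forms.

Fix an element o ∈ e(G(T)). By Lemma 9(3), x·y = e(C(x,y,o,…,o)) is a quasigroup operation on every M_i. Its divisions are obtained by iterating a multiplication q!−1 times. Therefore

d(x,y,z) = (x/(y\y))·(y\z)

is a shallow admissible operation with d(x,y,y) = d(y,y,x) = x. The same construction gives these identities in 𝔽_p, since p ≤ q. Hence the slopes of d are (1,−1,1).

The next lemma is a version of the triangular form in [9, Theorem 13.9]. We prove it because we need the slopes to be the same in all coordinates.

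**Lemma 10.** There is a bounded ℓ such that each M_i, i ≥ 0, has maps δ₁,…,δ_ℓ into 𝔽_p-spaces of bounded dimension, called *digits*, with the following properties. They vanish at o and are jointly injective. For every admissible W with slopes α₁,…,α_s,

δ_j(W(x₁,…,x_s)) = Σ_h α_h δ_j(x_h) + c_{W,j},  (1)

where c_{W,j} depends only on the digits δ₁,…,δ_{j−1} of the arguments.

*Proof.* Let 𝒥 be the semigroup of unary admissible maps of slope 0. It absorbs composition with unary admissible maps on either side.

Let κ ∈ 𝒥 be idempotent. The map x ↦ d(x,κ(x),o) has slope 1, so it is a permutation. It is constant on the image of κ, so κ is constant.

Put ℓ = q^q+1. In a product of ℓ members of 𝒥, two prefixes are equal. The factor between them can be replaced by its idempotent power, so the product is constant.

Write x ≡_j y if all products of ℓ−j members of 𝒥 agree on x and y. These relations form a descending chain of congruences for the admissible operations, from the total relation ≡₀ to equality ≡_ℓ. If x ≡_{j−1} y and κ ∈ 𝒥, then κ(x) ≡_j κ(y). We deduce:

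(†) If W and W′ have the same slopes, x̄ ≡_{j−1} ȳ and W(x̄) ≡_j W′(x̄), then W(ȳ) ≡_j W′(ȳ).

Indeed, all slopes of d(W,W′,o) are zero. Changing one argument at a time shows that its values at x̄ and ȳ agree modulo ≡_j. Moreover d(a,b,o) ≡_j o exactly when a ≡_j b, since d(·,b,o) is a permutation sending b to o.

Write x+y for d(x,o,y) and x−y for d(x,y,o). Let Z_j be the ≡_{j−1}-class of o, taken modulo ≡_j. The identities of an elementary abelian p-group hold for + when all variables equal o, and their two sides have equal slopes. By (†), Z_j is an 𝔽_p-space.

In the same way, checking at x = y and at z₁ = … = z_s = o gives

(x−y)+y ≡_j x for x ≡_{j−1} y,

W(z₁+y₁,…,z_s+y_s) − y ≡_j (Σ α_h z_h) + (W(ȳ) − y) for z_h ≡_{j−1} o.

Choose a representative x° of the ≡_{j−1}-class of each x, with o representing its own class. Let δ_j(x) be the class of x−x° in Z_j. By the first formula and induction, δ₁(x),…,δ_j(x) determine the ≡_j-class of x. The second formula, with y_h = x_h° and y = W(x̄)°, gives (1) with c_{W,j} = δ_j(W(x₁°,…,x_s°)). □

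For i ≥ 1 the digits depend only on a structure of bounded size, so the algorithm can compute them.

Equation (1) also shows that in each coordinate, **the digits of any d-term are polynomials of bounded degree in the digits of its arguments, however long the term is**. If Δ ≥ 1 bounds the degrees of the c_{d,j}, then induction on the term bounds the degree of digit j by Δ^{j−1}.

**Lemma 11.** Given a circuit of n^{O(1)} gates d, whose inputs are shallow elements with values in the M_i, one can compute a shallow element that equals its output in every coordinate, including coordinate 0.

*Proof.* We first need a shallow sum of n^{O(1)} arguments. Take a complete C-tree of height O(log n), with the height divisible by p−1. Put the arguments at its leaves, fill the other leaves with o, and apply e. The resulting admissible operation Sum has all slopes 1 and maps (o,…,o) to o.

For j = 0,…,ℓ we build, for each node y of the circuit, a shallow element ỹ whose first j digits are correct in all coordinates. Begin with ỹ = o. Suppose the first j−1 digits are correct, and define

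- f_y = d(y,ỹ,o) if y is an input;
- f_y = d(d(ỹ₁,ỹ₂,ỹ₃),ỹ,o) if y = d(y₁,y₂,y₃).

Compare f_y with d(ỹ,ỹ,o) = o by means of (1). The first j−1 digits of f_y vanish. The error err(y) = δ_j(y) − δ_j(ỹ) equals δ_j(f_y) at an input, and at a gate it satisfies

err(y) = err(y₁) − err(y₂) + err(y₃) + δ_j(f_y).

Thus err(y) = Σ_z c_{yz} δ_j(f_z), where the coefficients c_{yz} ∈ {0,…,p−1} can be computed from the circuit alone.

Let v be the Sum of c_{yz} copies of each f_z. Its first j−1 digits vanish, and its j-th digit is err(y). Comparison with d(o,o,ỹ) = ỹ shows that d(v,o,ỹ) has j correct digits. Each of the ℓ steps adds O(log n) to the depth. □

*Proof of Theorem 7.* We use a sifting procedure in the manner of [15, 20]. For each entry x of T put x⁽⁰⁾ = e(G(x)).

Suppose that the first j−1 digits of every x⁽ʲ⁻¹⁾ vanish in coordinates 1,…,n. Their j-th digits in these coordinates form vectors of dimension O(n). Choose y₁,…,y_s among the x⁽ʲ⁻¹⁾ whose vectors are a basis of the span, and choose linear forms that compute coefficients in this basis.

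For each h ≤ s and each c = 1,…,p−1, define a *selector*. It equals y_h if the h-th coefficient of x⁽ʲ⁻¹⁾, read in {0,…,p−1}, is at least c, and it equals o otherwise. Obtain x⁽ʲ⁾ from x⁽ʲ⁻¹⁾ by applying z ↦ d(z,y,o) for each selector y, in a fixed order. By (1), its first j digits vanish in coordinates 1,…,n.

So x⁽ˡ⁾ = o holds in the product. There are O(n) basis elements in all, so x⁽ˡ⁾ has a d-circuit of size O(n²). We output these equations, made shallow by Lemma 11.

It remains to prove (2). In coordinates 1,…,n, the digits of x⁽⁰⁾ have degree 1 as functions of x. The choice of a selector is a function of one linear form in the digits of x⁽ʲ⁻¹⁾. The element x⁽ʲ⁾ is a fixed d-term in x⁽ʲ⁻¹⁾, o and the selectors. By induction on j, every selector choice agrees on T with a function of x of bounded degree.

Now let ν satisfy the equations. Each map d(·,y,o) is inverted by its (q!−1)-th power. In coordinate 0, therefore, x⁽⁰⁾ is a fixed d-term in o and the selectors. Its digits have bounded degree in the selector choices, and hence in x. These boundedly many digits determine ν(x), because e∘G permutes E₀. □

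## 4 Tractability over Hobby–McKenzie Backgrounds

Let HS(A) denote the quotients of subalgebras of A. Up to isomorphism there are boundedly many.

**Theorem 12.** Let A be a fixed Hobby–McKenzie background. From n ≥ 2 positive examples one can compute in polynomial time a set Λ of laws between shallow terms with the following property. For every S ∈ HS(A), each u ∈ S^k that satisfies Λ satisfies all laws.

Call (S,u) *critical* if u generates S ∈ HS(A), the algebra S has a least nonzero congruence μ, and u/μ satisfies all laws. A counterexample to the theorem with S as small as possible is critical, because the two values of a violated law must be identified by every nonzero congruence.

We will treat nonabelian μ in Lemma 15 and abelian μ in Lemma 17. The union of the two resulting sets of laws is Λ.

Call a list of terms *D-spanning* over 𝔽_p if every function of degree at most D that vanishes on their values vanishes on R. The closure computation in the next lemma is the one used to test weighted tree automata for equivalence [18].

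**Lemma 13.** For fixed D and p, a D-spanning list of shallow terms can be computed in polynomial time. The values of its terms can be computed in NC³.

*Proof.* Let F = Σ_I F_I have degree at most D, with at most n^D sets I. Suppose F does not vanish on R, and let t be a term with fewest symbols such that F([t]) ≠ 0. We show that t is shallow.

A path from the root to a leaf writes t as a composition of *basic translations*, that is, basic operations with all but one argument fixed. Let m be the number of self-maps of A^D, and cut the path into blocks of m translations. For each block and each I, two prefixes of the block induce the same map on A^I. So one of at most m² nonempty factors can be deleted without changing the map that the block induces on A^I.

Choose in each successive block a factor that serves at least a fraction 1/m² of the sets I not yet served. If the path is longer than a suitable multiple of log n, all sets are served.

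For a set X of chosen factors, let t_X be t with these factors deleted. In the sum Σ_X (−1)^{|X|} F([t_X]), the contributions of each F_I cancel in pairs. The summands with X ≠ ∅ vanish by the minimality of t. Hence F([t]) = 0, a contradiction.

For the algorithm, represent x ∈ Aⁿ by the vector of all truth values **1**(x_I = ā) with |I| ≤ D. Start with the variables. In each round, add all results of basic operations on the list, and then keep a sublist whose vectors form a basis.

Basic translations act coordinatewise, so they preserve degree. Replacing one argument at a time shows that after j rounds the list spans the vectors of all terms of depth at most j. Thus O(log n) rounds suffice. Each round is in NC², by rank computation [17]. □

For a subalgebra of a product, let η_I be the kernel of the projection to the coordinates in I. Facts (F1) and (F2) give:

(∗) If α ≺ β has type **3** or **4**, there is a pair in β∖α that belongs to every congruence θ with θ∧β ≰ α.

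The pair consists of the two elements of a trace.

**Lemma 14.** Let σ be a congruence of Q ≤ Aⁿ with at most q classes and no abelian cover. Then η_I ≤ σ for some I with |I| ≤ q.

*Proof.* Take a maximal chain σ = β₀ ≺ … ≺ β_m = 1. We find sets I with |I| ≤ j and η_I∧β_j ≤ σ, beginning with I = ∅.

If β_j ≺ β_{j+1} is nonabelian, its type is **3** or **4**. The pair in (∗) differs in some coordinate i. Hence η_{{i}}∧β_{j+1} ≤ β_j, and we add i to I.

If the cover is abelian, (F5) gives

(η_I∧β_{j+1})∨σ ∼ (η_I∧β_j)∨σ = σ.

Since σ has no abelian cover, the left side equals σ, and I need not change. □

**Lemma 15.** One can compute in polynomial time shallow laws such that every critical (S,u) with nonabelian μ that satisfies them satisfies all laws.

*Proof.* Try every S and every set K of at most q variables. Order the variables with K first. We consider assignments ρ into S of an initial segment containing K, such that ρ(K) generates S.

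Call ρ *simple* if for some I with |I| ≤ q, the tuple [t]_I determines t(ρ) for all terms t in that segment. Such a ρ is determined by a homomorphism from a subalgebra of A^I to S. Hence the simple assignments can be listed in polynomial time. The *candidates* are the generating assignments on K and the extensions of simple assignments by one variable.

For a candidate ρ, an *I-pair* is a pair of terms in its variables that agree on the positive examples in I and take distinct μ-related values at ρ. Search for an {i}-pair for each i. If one exists, there is one of depth at most q², since the tuples (t(ρ),t(aⁱ)) form an algebra with at most q² elements. Discard ρ if any search fails.

An I-pair and an I′-pair can be merged. Their four terms, together with K, generate a subalgebra Q of S×Aⁿ that projects onto S. Let α be the kernel of this projection and β the preimage of μ. By (∗), some pair in β∖α lies in both η_I and η_{I′}.

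The algebra Q has at most q+4 generators and lies in the variety of A. So it has bounded size, and its elements have bounded depth over the generators. Exhaustive search therefore finds an (I∪I′)-pair at a bounded cost in depth. Merging along a balanced tree gives a shallow law that ρ violates. We output this law.

Suppose that a critical (S,u) violates some law. Choose K so that u(K) generates S. Then u is not simple, and its shortest non-simple initial segment ρ is a candidate.

If ρ satisfied all laws in its variables, then [t] ↦ t(ρ) would be a homomorphism onto S, and Lemma 14 would make ρ simple. So ρ violates a law. The two values are μ-related because (S,u) is critical. Hence ρ was not discarded, and u violates an output law. □

The next lemma prepares the abelian case. Its ingredients are the twin lemma [12] and the known separation of the body from the rest of a minimal set [9, Chapter 4]. We include the arguments.

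**Lemma 16.** Let S ∈ HS(A) have a least nonzero congruence μ of type **2**. Let U = ε(S) be a minimal set with body B, let p be the characteristic of a trace, and let C be the term of (F6).

1. (B, ε∘C) is a p-local cyclic algebra.
2. Let σ be the largest congruence of S for which ε⁻¹(B) is a union of classes. Then μ ≤ σ, and σ has no abelian cover.

*Proof.* All polynomials below preserve U. By (F1), a unary one either permutes U or is constant on every trace. Those that permute U preserve both B and U∖B.

(1) We first show that if f(·,a) permutes U for some a ∈ B, then f(·,b) does so for all b ∈ B. After iterating f in its first argument, we may assume that each f(·,y) is idempotent. Then f(x,a) = x.

On the trace N of a, f is affine with coefficient 1 in x. So for every a′ ∈ N the map f(·,a′) is a permutation, and hence the identity. Each f(c,·) is therefore constant on N, and so on every trace. Now x ↦ f(x,x) is the identity on N, so it permutes U. On the trace of b it coincides with f(·,b), which is thus a permutation too.

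Fix a trace of characteristic p, with zero 0. There ε∘C is affine, idempotent and invariant under rotation, so it equals (x₁+…+x_r)/r. An expression of nonzero slope whose constants are all 0 is injective on this trace, and so permutes U. This remains true as its constants are changed, one at a time, to arbitrary members of B. Applied to translations, it shows that B is closed under ε∘C. Applied to all expressions, it gives p-locality.

(2) Since B is a union of classes of μ|_U, we have μ ≤ σ. Any cover of σ contains a pair (b,t) with b ∈ B and t ∈ U∖B. Suppose the cover is abelian, and take w from (F4). From w(b,b,t) = t = w(t,t,t) we get b σ c, where c = w(t,t,b). In particular c ∈ B.

The map g(x) = w(t,x,b) sends b to t, so it is constant on traces. On the trace of b, the map H(x) = w(x,g(g(x)),b) therefore equals w(x,c,b), which is injective. So H permutes U.

But g(g(t)) = g(c) σ g(b) = t, which gives H(t) σ c. Thus H moves t into B, a contradiction. □

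**Lemma 17.** There is a bounded D′, and one can compute in polynomial time shallow laws, with the following property. If a critical (S,u) with abelian μ satisfies these laws, then for some prime p ≤ q there are functions F_a (a ∈ S) of degree at most D′ over 𝔽_p such that

F_a([t]) = **1**(t(u) = a) for all terms t.  (2)

In particular, u satisfies all laws.

*Proof.* The type of μ is **2**. Fix U, ε, B, p and σ for S as in Lemma 16. Since u/μ satisfies all laws, [t] ↦ t(u)/σ is a homomorphism on R. By Lemmas 14 and 16(2), there are I with |I| ≤ q and Y ⊆ A^I such that

ε(t(u)) ∈ B if and only if [t]_I ∈ Y.

The algorithm tries all choices of S, I and Y, and of at most q variables together with values that generate S. There are polynomially many choices. Each choice will produce only true laws, so it is enough to analyse the one that matches u.

The chosen variables name each element of S by a term of depth at most q. Substituting these names for constants makes each polynomial of S act on all positive examples as well. After replacing ε by its (q!)-th power, we may assume that it is idempotent in every coordinate. Its image in each coordinate is then a cyclic algebra under ε∘C.

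Let D be the degree bound of Theorem 7, and put D′ = q(D+q). Let T₀ be a shallow D′-spanning list that contains the variables. Let T_j be its closure under j rounds of basic operations, and put c = q²+q. Apply Theorem 7, with the operation ε∘C, to the list

( ε(t) : t ∈ T_c and [t]_I ∈ Y ),

skipping the choice if this list is empty. Output the resulting equations, which are shallow laws.

Suppose u satisfies them. Fix b ∈ B and put λ(a) = **1**(ε(a) = b). By Lemma 16(1), Theorem 7 applies with E₀ = B. Composing its function with ε and multiplying by **1**(x_I ∈ Y), we obtain F of degree at most D+q with

F([t]) = λ(t(u)) for all t ∈ T_c.

Let g range over compositions of basic translations of S. The pairs separated by no λ∘g form a congruence. It does not contain μ, since λ separates b from the rest of its trace. So it is zero. Any two elements of S are therefore separated by some λ∘g, and a shortest such g has length at most q².

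Hence the indicator of each a ∈ S is a product of fewer than q factors λ∘g or 1−λ∘g. For t ∈ T₁ we have g(t) ∈ T_c. The corresponding product F_a of factors F∘g or 1−F∘g has degree at most D′ and satisfies (2) on T₁.

It follows that for every basic operation f,

F_a(f(x¹,…,x^s)) = Σ_{f(a₁,…,a_s)=a} F_{a₁}(x¹)⋯F_{a_s}(x^s)  (3)

whenever x¹,…,x^s are values of terms in T₀. In each argument separately, both sides have degree at most D′. Since T₀ is D′-spanning, (3) extends to all of R, one argument at a time. Now (2) follows by induction on t. □

This completes the proof of Theorem 12.

**Corollary 18 (Least general generalisation).** Over a fixed Hobby–McKenzie background, an lgg of depth O(log n) can be computed in polynomial time, and consistency is in NC³. Hence Theorem 2(1) holds.

*Proof.* The clause expressing Λ is an lgg. A sample is consistent exactly when no negative example satisfies all laws.

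An example u satisfies all laws exactly when its image in every subdirectly irreducible quotient of the algebra it generates does so. For such an image, this is equivalent to the existence of a prime p ≤ q and functions F_a as in (2). Sufficiency is clear. Necessity is Lemma 17 in the abelian case and Lemma 14 in the nonabelian case.

It is enough to require (2) on a D′-spanning list for the n+1 examples a¹,…,aⁿ,u. This gives a linear system of polynomial size in the coefficients of the F_a. By Lemma 13 it can be constructed and solved in NC³. □

The order of the depth bound cannot be improved. Over (ℤ₂,+), take as positive examples the n sums of consecutive unit vectors in ℤ₂^{n+1}. Every law that is not an identity involves all n+1 variables, so an lgg has depth Ω(log n).

## 5 Intractability for the Remaining Identities

**Theorem 19.** Let Q be a finite algebra of finite signature with a minimal congruence μ of type **1** or **5**, and let H be any background with at least two elements. There is a background A, obtained by adding operations to a power of Q, with the following property.

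From g₁,…,g_k,b ∈ Hⁿ one can construct in polynomial time a sample of at most n+2 examples that is consistent over A if and only if g₁,…,g_k generate b. A consistent clause of depth i yields an H-term for b of depth at most i.

We will encode H inside a power of a trace, where the old operations cannot create new codes.

**Definition 20 (Encoding).** Let N be a trace of a minimal set ε(Q). Choose distinct 0,1 ∈ N, named as in (F3) in type **5**. Let H′ = {a′ : a ∈ H} be a disjoint copy of H, and let the universe of A be Q^{H∪H′}.

Identify each member of H∪H′ with its *code*, the vector with 1 at that position and 0 elsewhere. Write **0** for the zero vector. The *old* operations are those of Q, acting entrywise. The *new* operations are those of H, together with copy(a) = a′. A new operation returns **0** unless all its arguments are codes from H.

The head variables are X₁,…,X_k,Y.

- The positive examples are (g₁(i),…,g_k(i),b(i)′) for i = 1,…,n, and (**0**,…,**0**,**0**).
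- The negative example is (**0**,…,**0**,y), for any fixed y ∈ H′.

An *atom* will mean a variable or a term headed by a new operation. Every term is an old term applied to atoms. On these examples, each atom evaluates to a code or to **0**.

**Lemma 21.**

1. Suppose an operation φ induced on N, applied entrywise to codes and zero vectors, gives a code. Then φ is not constant, and every argument on which it depends equals that code.
2. If an old term applied to atoms gives codes on a nonempty set of examples, then one of these atoms agrees with it on all of those examples.

*Proof.* (1) Codes are not constant vectors, so φ is not constant. In type **5** it is a meet, and each argument of the meet must have its 1 in the required position. In type **1** it permutes the values of one argument. A code has at least four entries, so the position of its exceptional entry is preserved.

(2) Let v be the old term. The polynomial ε∘v preserves μ and takes some value in N on arguments from N. Hence it preserves N. On the given examples it agrees with v, so (1) applies. □

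*Proof of Theorem 19.* If b = t(g₁,…,g_k), then the equation copy(t(X₁,…,X_k)) = Y holds on the positive examples and fails on the negative one.

Conversely, a consistent clause of depth i contains such a separating equation v = v′, with terms of depth at most i+1. Regard v and v′ as old terms in a common list of distinct atoms, with Y last.

By Lemma 21(2) and induction, all atoms equal **0** on the zero example, and all atoms except Y equal **0** on the negative example. Thus, in Q,

v(0,…,0,0) = v′(0,…,0,0) and v(0,…,0,1) ≠ v′(0,…,0,1).

All values of v and v′ on arguments from N are μ-related. By (F1), some unary polynomial maps them into N and preserves the displayed inequality. We obtain operations φ and φ′ induced on N that satisfy both displayed relations and agree on the positive examples.

One of them, say φ, distinguishes (0,…,0,0) from (0,…,0,1). By (F3), φ = π(Y) for a permutation π of N. Then ψ = π⁻¹∘φ′ is also induced on N, and it has the value b(j)′ on the j-th positive example.

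If ψ depended only on Y, it would fix 1. Then φ and φ′ would agree at (0,…,0,1), which they do not. By Lemma 21(1), some atom other than Y therefore has the values b(1)′,…,b(n)′. This atom must be copy(t), where t has depth at most i and has the values b(1),…,b(n).

Finally, any term whose values on these n examples all lie in H agrees there with an H-term in X₁,…,X_k of no greater depth. This follows by induction. If its head is old, Lemma 21(2) replaces it by one of its atoms. If its head is new, all its arguments have values in H. □

**Corollary 22.** Theorem 2(2) holds.

*Proof.* Some finite model of Σ has a cover α ≺ β of type **1** or **5**. Factoring out α gives an algebra Q as in Theorem 19, and the resulting backgrounds obey Σ.

There is a finite algebra H whose subpower membership problem is EXPTIME-complete (Kozik [14]; see also [4]). For this H the consistency problem is EXPTIME-hard. It lies in EXPTIME, since for each negative example the relevant subalgebra of A^{n+1} can be listed.

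For the depth bound, take H = {0, 1, set, reset, keep, ⊥} with one binary operation. Put 0·set = 1, 1·reset = 0, and x·keep = x for x ∈ {0,1}. All other products are ⊥. The generators are 0ⁿ and the tuples

(reset^{j−1}, set, keep^{n−j}) for j = 1,…,n,

and the target is 1ⁿ. A product that avoids ⊥ adds exactly one to the binary counter in its left argument. Hence the target is generated, but only by terms of depth 2ⁿ−1. □

## 6 Conclusion

For a fixed background of total functions, identities can replace the depth bound exactly when they force the Hobby–McKenzie condition. In that case a bottom-up learner in the style of [16] can be complete for clauses of every depth and still run in polynomial time. One group operation on the domain is enough, whatever other functions are present. Any other set of identities allows the exponentially long computations that underlie Kietz's lower bound.

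The dichotomy classifies sets of identities, and an individual background outside the Hobby–McKenzie class may still be easy. The exponent of our algorithm depends on A, and our bound on it is very large. Backgrounds given as part of the input, and literals that are determinate only on the examples, are not covered.

## References

1. L. Barto, M. Kozik. Absorbing subalgebras, cyclic terms, and the constraint satisfaction problem. *Logical Methods in Computer Science* 8(1), 2012.
2. L. Barto, A. Mottet. Finite algebras with hom-sets of polynomial size. arXiv:2307.06740.
3. A. Bulatov, M. Kozik, P. Mayr, M. Steindl. The subpower membership problem for semigroups. arXiv:1603.09333.
4. A. Bulatov, P. Mayr, Á. Szendrei. The subpower membership problem for finite algebras with cube terms. arXiv:1803.08019.
5. B. ten Cate, M. Funk, J. C. Jung, C. Lutz. On the non-efficient PAC learnability of conjunctive queries. arXiv:2208.10255.
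6. W. W. Cohen. Cryptographic limitations on learning one-clause logic programs. *AAAI*, 1993.
7. S. Džeroski, S. Muggleton, S. Russell. PAC-learnability of determinate logic programs. *COLT*, 1992.
8. S. Fioravanti, M. Kompatscher, B. Rossi. Clonoids over vector spaces. arXiv:2602.04034.
9. D. Hobby, R. McKenzie. *The Structure of Finite Algebras*. Contemporary Mathematics 76, AMS, 1988.
10. B. Jónsson. Algebras whose congruence lattices are distributive. *Mathematica Scandinavica* 21, 1967.
11. J.-U. Kietz. Some lower bounds for the computational complexity of inductive logic programming. *ECML*, 1993.
12. E. W. Kiss. An easy way to minimal algebras. *International Journal of Algebra and Computation* 7, 1997.
13. M. Kompatscher. The subpower membership problem of 2-nilpotent algebras. arXiv:2309.16549.
14. M. Kozik. A finite set of functions with an EXPTIME-complete composition problem. *Theoretical Computer Science* 407, 2008.
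15. P. Mayr. The subpower membership problem for Mal'cev algebras. *International Journal of Algebra and Computation* 22, 2012.
16. S. Muggleton, C. Feng. Efficient induction of logic programs. *ALT*, 1990.
17. K. Mulmuley. A fast parallel algorithm to compute the rank of a matrix over an arbitrary field. *Combinatorica* 7, 1987.
18. H. Seidl. Deciding equivalence of finite tree automata. *SIAM Journal on Computing* 19, 1990.
19. J. Shriner. Hardness results for the subpower membership problem. *International Journal of Algebra and Computation* 28, 2018.
20. C. C. Sims. Computational methods in the study of permutation groups. In *Computational Problems in Abstract Algebra*, Pergamon, 1970.
21. P. Wynne. Structure and complexity of 2-nilpotent Mal'cev algebras. arXiv:2608.18917.
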